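\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\spn}{span}

\title[A Short Proof for Singular Tube Hard Thresholding]
{A Short Convergence Proof for Iterative Singular Tube Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tensor recovery, tubal rank, hard thresholding, restricted strong
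convexity, stochastic algorithm.}

\begin{document}

\begin{abstract}
Tensors of low tubal rank can be recovered by alternating a gradient step with a
truncated tensor singular value decomposition. Grotheer, Li, Ma, Needell and Qin
showed that, under restricted strong convexity and smoothness, the error of this
iteration decays linearly down to a tolerance. In this paper, we give a short and
self-contained proof of their theorem by comparing two tangent planes at two
points. The proof uses no subspace projection, co-coercivity or Hessian, and its
constants are at least as good as the original ones. The guarantee for linear
measurements becomes a special case. The same lemma treats the stochastic
algorithm, whose earlier analysis needs corrections, as two exact examples show.
\end{abstract}

\maketitle

\section{Introduction}
Color images, videos and other multi-way data are often close to tensors of low
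rank, which makes it possible to recover them from few measurements. Among the
available notions of tensor rank, the tubal rank is well suited to computation,
because truncating the t-SVD produces a best low-rank approximation \cite{KM}.
Iterative hard thresholding \cite{BD} therefore has a natural tensor counterpart,
the iterative singular tube hard thresholding (ISTHT) algorithm of Grotheer, Li,
Ma, Needell and Qin \cite{GLMNQ}. Their main result \cite[Theorem 4.2]{GLMNQ} is
the error bound
\begin{equation}\label{eqn:goal}
\norm{\cX^t-\cX^*}\le\kappa^t\norm{\cX^0-\cX^*}+\frac{\sigma}{1-\kappa}
\end{equation}
for objectives that are strongly convex and smooth along directions of low tubal
rank.

Several routes to such bounds are known. The proof in \cite{GLMNQ} follows Nguyen,
Needell and Woolf \cite{NNW}. It projects the gradients onto a subspace that
changes at each iteration, expands the squared norm of the projected step, and
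estimates the resulting terms by strong monotonicity and by a restricted
co-coercivity inequality, whose proof is left to earlier work. Yuan and Li
\cite{YL} also use co-coercivity, on the support of a sparse vector, and
Blumensath \cite{B} uses subspace projections to treat unions of subspaces.
Bahmani, Boufounos and Raj \cite{BBR} obtain a better contraction coefficient for
structured sparse vectors, assuming two continuous derivatives and bounds on the
restricted Hessian. Liu and Barber \cite{LB} bound objective values instead. Their
step size is the reciprocal of the smoothness constant or comes from a line
search, whereas \eqref{eqn:goal} also covers longer fixed steps.

In this paper, we estimate a single inner product. The gradient step is the
gradient of $\varphi=\frac12\norm{\cdot}^2-\gamma f$, and only its component along
the new error matters. We read this component off by evaluating the tangent planes
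of $\varphi$ at $\cX^t$ and $\cX^*$ at two test points. This takes four Taylor
estimates, which is what the usual proof of co-coercivity takes on its own, and
the remaining steps described above are no longer needed. Neither is the separate
operator norm argument that \cite{GLMNQ} uses for linear measurements.

The test points are not new. Berger, Absil, Jungers and Nesterov
\cite[Theorem 4.1]{BAJN} used them to deduce Lipschitz continuity of a gradient
from an unrestricted Taylor bound, as did Wachsmuth and Wachsmuth
\cite[Lemma 2.1]{WW}. Our observation is that, when they are placed along the new
error, all the differences involved have tubal rank at most $3r$, so the
restricted hypotheses apply directly. The resulting coefficient is that of
\cite{BBR}, now for tensors and without second derivatives.

Section~\ref{sec:pre} fixes the notation and hypotheses, and
Section~\ref{sec:alg} recalls the algorithms. In Section~\ref{sec:cnvg}, we prove
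\eqref{eqn:goal} and then turn to the linear and stochastic cases.
Section~\ref{sec:ex} contains two examples concerning the stochastic case, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
This section collects the two facts about tubal rank that we need, followed by the
assumptions on the objective.

\subsection{Tensor Algebra}
We equip $\bR^{n_1\times n_2\times n_3}$ with the entrywise inner product and the
Frobenius norm. The t-product $*$ multiplies two tensors as matrices whose entries
are the tubes $\cX(i,j,:)$, with circular convolution as the product of tubes. The
tensors of tubal rank at most $s$ form the set
\[
\bT_s=\{\cX_1*\cX_2 \mid \cX_1\in\bR^{n_1\times s\times n_3},\
\cX_2\in\bR^{s\times n_2\times n_3}\}.
\]
Fix $1\le r\le\min\{n_1,n_2\}$. Concatenating factors shows that a linear
combination of $k$ tensors in $\bT_r$ lies in $\bT_{kr}$.

The singular tube hard thresholding operator $\cH_r$ keeps the $r$ leading
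singular tubes of the t-SVD. By \cite[Theorem 4.3]{KM}, it returns a nearest point
of $\bT_r$:
\begin{equation}\label{eqn:best}
\cH_r(\cZ)\in\bT_r,\qquad
\norm{\cH_r(\cZ)-\cZ}\le\norm{\cY-\cZ}\quad\text{for all }\cY\in\bT_r.
\end{equation}

\subsection{Functions on a Tensor Space}
All objectives are real-valued differentiable functions on
$\bR^{n_1\times n_2\times n_3}$. We write the first-order Taylor remainder of $f$
as
\[
D_f(\cU,\cY)=f(\cU)-f(\cY)-\ip{\nabla f(\cY)}{\cU-\cY}.
\]

\begin{definition}\cite{GLMNQ}
Let $\rho_s^-,\rho_s^+>0$. Tubal-rank restricted strong convexity (tRSC) and
strong smoothness (tRSS) of order $s$ mean, respectively, that
\[
D_f(\cU,\cY)\ge\frac{\rho_s^-}{2}\norm{\cU-\cY}^2
\qquad\text{and}\qquad
\norm{\nabla f(\cU)-\nabla f(\cY)}\le\rho_s^+\norm{\cU-\cY}
\]
whenever $\cU-\cY\in\bT_s$.
\end{definition}

As in the proofs of \cite{GLMNQ}, the order is $s=3r$, and we abbreviate
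$\rho^\pm=\rho_{3r}^\pm$.

\medskip
\noindent\textbf{Remark.} For $\cW\in\bT_{3r}$, tRSS gives
\[
D_f(\cY+\cW,\cY)=\int_0^1\ip{\nabla f(\cY+\tau\cW)-\nabla f(\cY)}{\cW}\,d\tau
\le\frac{\rho^+}{2}\norm{\cW}^2.
\]
Hence tRSC and tRSS together imply
\begin{equation}\label{eqn:two}
\frac{\rho^-}{2}\norm{\cU-\cY}^2\le D_f(\cU,\cY)\le\frac{\rho^+}{2}\norm{\cU-\cY}^2
\quad\text{whenever }\cU-\cY\in\bT_{3r}.
\end{equation}

\begin{definition}
A linear map $\cA:\bR^{n_1\times n_2\times n_3}\to\bR^m$ has the tubal-rank
restricted isometry property (tRIP) with constant $\delta_s\in(0,1)$ if
\[
(1-\delta_s)\norm{\cW}^2\le\norm{\cA(\cW)}^2\le(1+\delta_s)\norm{\cW}^2
\quad\text{for all }\cW\in\bT_s.
\]
\end{definition}

\section{Algorithms}\label{sec:alg}
Both algorithms below are from \cite{GLMNQ}. They use a step size $\gamma>0$ and
start from a tensor $\cX^0\in\bT_r$, for instance zero.

\subsection{Iterative Singular Tube Hard Thresholding}
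To minimize $f$ over $\bT_r$, ISTHT repeats
\begin{equation}\label{eqn:istht}
\cZ^{t+1}=\cX^t-\gamma\nabla f(\cX^t),\qquad \cX^{t+1}=\cH_r(\cZ^{t+1}).
\end{equation}

\subsection{Stochastic Iterative Singular Tube Hard Thresholding}
For an average $F=\frac1M\sum_{i=1}^Mf_i$, choose positive probabilities $p(i)$
and put $h_i=f_i/(Mp(i))$. StoISTHT draws independent indices $i_0,i_1,\ldots$
from $p$ and repeats
\begin{equation}\label{eqn:sto}
\cZ^{t+1}=\cX^t-\gamma\nabla h_{i_t}(\cX^t),\qquad \cX^{t+1}=\cH_r(\cZ^{t+1}).
\end{equation}

\section{Convergence Analysis}\label{sec:cnvg}
In this section, we prove one lemma and deduce the convergence guarantees from it.
The lemma is the argument of \cite{BAJN,WW}, confined to a plane.

\begin{lemma}\label{lem:planes}
Suppose that $|D_\varphi(\cU,\cY)|\le\frac q2\norm{\cU-\cY}^2$ whenever
$\cU-\cY\in\bT_{3r}$. If $\cR=\cX-\cX^*$, $\norm{\cV}\le1$ and
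$\spn(\cR,\cV)\subseteq\bT_{3r}$, then
\[
\ip{\cV}{\nabla\varphi(\cX)-\nabla\varphi(\cX^*)}\le q\norm{\cR}.
\]
\end{lemma}

\begin{proof}
We may assume $\cR\ne0$. The gap between the two tangent planes,
$\ell(\cU)=D_\varphi(\cU,\cX^*)-D_\varphi(\cU,\cX)$, is an affine function with
gradient $\nabla\varphi(\cX)-\nabla\varphi(\cX^*)$. At the points
$\cU_\pm=\frac12(\cX+\cX^*\pm\norm{\cR}\cV)$, the hypothesis and the parallelogram
law give
\[
|\ell(\cU_\pm)|\le\frac q8\Big(\big\lVert\cR+\norm{\cR}\cV\big\rVert^2
+\big\lVert\cR-\norm{\cR}\cV\big\rVert^2\Big)\le\frac q2\norm{\cR}^2.
\]
Therefore
$\norm{\cR}\ip{\cV}{\nabla\varphi(\cX)-\nabla\varphi(\cX^*)}
=\ell(\cU_+)-\ell(\cU_-)\le q\norm{\cR}^2$.
\end{proof}

From now on, $\cX^*$ is any tensor in $\bT_r$, for example a minimizer. We denote
the error by $\cR^t=\cX^t-\cX^*$ and its direction by $\cV^t=\cR^t/\norm{\cR^t}$,
with $\cV^t=0$ if $\cR^t=0$.

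\begin{theorem}\label{thm:main}
Let $f$ satisfy tRSC and tRSS, or only \eqref{eqn:two}. For the iterates
\eqref{eqn:istht}, set
\[
\kappa=2\max\{1-\gamma\rho^-,\ \gamma\rho^+-1\},\qquad
\sigma=2\gamma\sup_{t\ge1}|\ip{\cV^t}{\nabla f(\cX^*)}|.
\]
Then $\norm{\cR^{t+1}}\le\kappa\norm{\cR^t}+\sigma$ for all $t\ge0$. In
particular, \eqref{eqn:goal} holds if $\kappa<1$.
\end{theorem}

\begin{proof}
By \eqref{eqn:best},
$\norm{\cR^{t+1}-(\cZ^{t+1}-\cX^*)}^2\le\norm{\cZ^{t+1}-\cX^*}^2$. Expanding the
square gives
\begin{equation}\label{eqn:near}
\norm{\cR^{t+1}}\le2\ip{\cV^{t+1}}{\cZ^{t+1}-\cX^*}.
\end{equation}
Let $\varphi=\frac12\norm{\cdot}^2-\gamma f$, so that
$\cZ^{t+1}=\nabla\varphi(\cX^t)$ and
$D_\varphi(\cU,\cY)=\frac12\norm{\cU-\cY}^2-\gamma D_f(\cU,\cY)$. By
\eqref{eqn:two} and the inclusion $\spn(\cX^*,\cX^t,\cX^{t+1})\subseteq\bT_{3r}$,
Lemma~\ref{lem:planes} applies with $q=\kappa/2$. Thus \eqref{eqn:near} becomes
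\begin{align*}
\norm{\cR^{t+1}}
&\le2\ip{\cV^{t+1}}{\nabla\varphi(\cX^t)-\nabla\varphi(\cX^*)}
-2\gamma\ip{\cV^{t+1}}{\nabla f(\cX^*)}\\
&\le\kappa\norm{\cR^t}+\sigma.
\end{align*}
Summing a geometric series yields \eqref{eqn:goal}.
\end{proof}

\noindent\textbf{Remark.} Theorem~\ref{thm:main} contains
\cite[Theorem 4.2]{GLMNQ} with the constants found in its proof, namely
\[
\kappa_0=2\sqrt{1-(2-\gamma\rho^+)\gamma\rho^-},\qquad
\sigma_0=2\gamma\sup_t\norm{\cP_{\Omega_t}\nabla f(\cX^*)}.
\]
Here $\cP_{\Omega_t}$ is the orthogonal projection onto
$\Omega_t=\spn(\cX^*,\cX^t,\cX^{t+1})$. The supremum and the condition
$\kappa_0<1$ are implicit there, in the summation of the geometric series. Some
condition on $\gamma$ is unavoidable, since the scalar iteration for
$f(x)=\frac12(x-1)^2$, $\gamma=3$, $x^0=0$ diverges.

We have $\sigma\le\sigma_0$ because $\cV^{t+1}\in\Omega_t$. Also, $\kappa_0<1$
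forces $\gamma\rho^+<2$, and then $\kappa\le\kappa_0$ because
\begin{align*}
\kappa_0^2/4-(1-\gamma\rho^-)^2&=\gamma^2\rho^-(\rho^+-\rho^-)\ge0,\\
\kappa_0^2/4-(\gamma\rho^+-1)^2&=\gamma(2-\gamma\rho^+)(\rho^+-\rho^-)\ge0.
\end{align*}
While $\kappa_0<1$ requires $\rho^+/\rho^-<4/3$, the step size
$\gamma=2/(\rho^++\rho^-)$ gives $\kappa<1$ whenever $\rho^+/\rho^-<3$. For a
tolerance independent of the iterates, one may take the supremum in $\sigma$ over
all unit tensors in $\bT_{2r}$.

\medskip
Since only \eqref{eqn:two} was used, the result for linear measurements
\cite[Theorem 4.3]{GLMNQ} follows with its original constants.

\begin{theorem}\label{thm:linear}
Let $\cA$ satisfy tRIP with constants $\delta_{2r}$ and $\delta_{3r}$, let
$\mathbf y=\cA(\cX^*)+\mathbf e$ with $\norm{\mathbf e}\le\varepsilon$, and let
$f(\cX)=\frac12\norm{\cA(\cX)-\mathbf y}^2$. Then the iterates \eqref{eqn:istht}
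obey \eqref{eqn:goal} with
\[
\kappa=2(|1-\gamma|+\gamma\delta_{3r}),\qquad
\sigma=2\gamma\varepsilon\sqrt{1+\delta_{2r}},
\]
as long as $\kappa<1$.
\end{theorem}

\begin{proof}
Here $D_f(\cU,\cY)=\frac12\norm{\cA(\cU-\cY)}^2$, so \eqref{eqn:two} holds with
$\rho^\pm=1\pm\delta_{3r}$. Moreover,
$|\ip{\cV^t}{\nabla f(\cX^*)}|=|\ip{\cA(\cV^t)}{\mathbf e}|
\le\varepsilon\sqrt{1+\delta_{2r}}$. Apply Theorem~\ref{thm:main}.
\end{proof}

We now turn to the stochastic result \cite[Theorem 4.5]{GLMNQ}. Case (a) below has
the hypotheses stated there. Case (b) has the coefficient computed there, under a
convexity assumption that cannot be dropped (Section~\ref{sec:ex1}). The averaging
argument is that of \cite{NNW}.

\begin{theorem}\label{thm:sto}
Let $F$ satisfy tRSC with constant $\rho^-$, and let each $f_i$ satisfy tRSS with
constant $\rho^+(i)$. For the iterates \eqref{eqn:sto}, set
\[
\alpha=\max_i\frac{\rho^+(i)}{Mp(i)},\qquad
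\sigma=2\gamma\sup_{t\ge0}E|\ip{\cV^{t+1}}{\nabla h_{i_t}(\cX^*)}|.
\]
Then $E\norm{\cR^{t+1}}\le\kappa E\norm{\cR^t}+\sigma$, where
\begin{enumerate}
\item[(a)] $\kappa=2\sqrt{1-2\gamma\rho^-+\gamma^2\alpha^2}$ in general;
\item[(b)] $\kappa=2\sqrt{1-(2-\gamma\alpha)\gamma\rho^-}$ if $\gamma\alpha\le2$
and $D_{f_i}(\cU,\cY)\ge0$ for all $i$ whenever $\cU-\cY\in\bT_{3r}$.
\end{enumerate}
If $\kappa<1$, then $E\norm{\cR^t}\le\kappa^t\norm{\cR^0}+\sigma/(1-\kappa)$. If
in addition $\sigma=0$, then $\cX^t\to\cX^*$ almost surely.
\end{theorem}

\begin{proof}
Write $\cR=\cR^t$, $\cV=\cV^{t+1}$, $h=h_{i_t}$ and
$\cG=\nabla h(\cX^t)-\nabla h(\cX^*)$. Let $\cG'$ be the orthogonal projection of
$\cG$ onto $\spn(\cR,\cV)\subseteq\bT_{3r}$. Inequality \eqref{eqn:near} used only
\eqref{eqn:best}, so it still holds and gives
\[
\norm{\cR^{t+1}}\le2\norm{\cR-\gamma\cG'}+2\gamma|\ip{\cV}{\nabla h(\cX^*)}|.
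\]
In case (a), tRSS gives $\norm{\cG'}^2\le\alpha^2\norm{\cR}^2$. In case (b), apply
Lemma~\ref{lem:planes} to $\varphi=h-\frac\alpha4\norm{\cdot}^2$, with
$q=\alpha/2$, in the direction of $\cG'-\frac\alpha2\cR$. This gives
$\norm{\cG'-\frac\alpha2\cR}\le\frac\alpha2\norm{\cR}$, that is,
$\norm{\cG'}^2\le\alpha\ip{\cG}{\cR}$.

Let $E_t$ denote expectation given $i_0,\ldots,i_{t-1}$. Since
$\sum_ip(i)h_i=F$,
\[
E_t\ip{\cG}{\cR}=D_F(\cX^t,\cX^*)+D_F(\cX^*,\cX^t)\ge\rho^-\norm{\cR}^2.
\]
In both cases it follows that
\[
E_t\norm{\cR-\gamma\cG'}^2
=E_t\big(\norm{\cR}^2-2\gamma\ip{\cG}{\cR}+\gamma^2\norm{\cG'}^2\big)
\le\frac{\kappa^2}{4}\norm{\cR}^2.
\]
Jensen's inequality now gives the recursion, and hence the error bound. If
$\kappa<1$ and $\sigma=0$, then $E\sum_t\norm{\cR^t}<\infty$, so $\cR^t\to0$
almost surely.
\end{proof}

\noindent\textbf{Remark.} The tolerance satisfies
\begin{equation}\label{eqn:tol}
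\sigma\le\frac{2\gamma}{M\min_ip(i)}\,
\sup_tE\norm{\cP_{\Omega_t}\nabla f_{i_t}(\cX^*)}.
\end{equation}
The minimum agrees with \cite{NNW}. The formula in \cite{GLMNQ} has a maximum in
its place, and convergence to $\cX^*$ is asserted there from $\kappa<1$ alone.
Section~\ref{sec:ex2} shows that both points need the corrections made here.

\section{Numerical Examples}\label{sec:ex}
The examples in this section concern only the stochastic algorithm and are
computed exactly. In both, $n_3=1$, so $\cH_r$ is the truncated matrix SVD, and we
take $\gamma=1$ and $\cX^0=0$.

\subsection{Nonconvex Components}\label{sec:ex1}
Let $n_1=n_2=10$ and $r=2$. Write $B_k$ for the matrix whose only nonzero entry is
a one at $(k,k)$, and let $\cX^*=B_1+B_2$. Let $\cU_1,\ldots,\cU_{32}$ be the unit
matrices $(B_j\pm2B_k)/\sqrt5$ with $1\le j\le2$ and $3\le k\le10$. We sample
uniformly from
\[
f_i(\cX)=\tfrac12\norm{\cX-\cX^*}^2-\ip{\cU_i}{\cX-\cX^*}^2.
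\]
Each $\nabla f_i(\cX)$ is a reflection of $\cX-\cX^*$, so $\alpha=1$ and
$\nabla f_i(\cX^*)=0$. The average is
$F(\cX^*+\cW)=\frac12\norm{\cW}^2-\frac1{10}\sum_k\cW_{kk}^2$, so $\rho^-=4/5$.
The formula in case (b) would give $\kappa=2/\sqrt5<1$ with zero tolerance.
However,
\[
\cZ^1=B_{3-j}+\tfrac35B_j\mp\tfrac45B_k,\qquad \cX^1=B_{3-j}\mp\tfrac45B_k,
\]
so every draw has $\norm{\cR^1}=\sqrt{41}/5>\sqrt{40}/5=\kappa\norm{\cR^0}$.

\subsection{Nonuniform Sampling}\label{sec:ex2}
Let $n_1=n_2=r=1$, $M=3$, $p=(\frac23,\frac16,\frac16)$ and
$f_i(x)=\frac32p(i)(x-b_i)^2$ with $b=(0,1,-1)$. The minimizer of $F$ is $x^*=0$,
and $\alpha=\rho^-=1$, so $\kappa=0$. The iterates $x^{t+1}=b_{i_t}$ are
independent and almost surely fail to converge. Their expected error is $1/3$,
whereas the right side of \eqref{eqn:tol} would be at most $1/6$ if the minimum
were replaced by a maximum.

\section{Conclusion}\label{sec:con}
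The error bound for ISTHT follows from the nearest-point property of the truncated
t-SVD and a comparison of two tangent planes. One argument covers general
objectives and linear measurements, and it allows a restricted condition number
below $3$ in place of $4/3$. The same lemma gives the stochastic coefficient of
\cite{GLMNQ} when the components are convex along directions of low tubal rank.

\end{document}
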